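# Sharp dimension bounds for the exceptional set in geometric sliding mode control of mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost-global tracking controller fails on an exceptional set of initial states. This paper studies how small that set can be for a fully actuated mechanical system on a connected Lie group or a closed connected manifold. Let $n$ be the dimension of the configuration space and $\kappa$ the degree of its first nonzero homotopy group. Every uniformly stable closed loop with a continuous flow fails on a set of Hausdorff dimension at least $2n-\kappa$. On every connected Lie group, a smooth static sliding mode controller attains this bound. On every closed connected manifold other than an exotic 4-sphere, and for every $\epsilon>0$, a smooth sliding mode controller with one oscillator state achieves $2n-\kappa+\epsilon$ for all $C^2$ references. The oscillator is unnecessary when $\kappa=1$. Convergence is exponential outside the exceptional set. A discontinuous reaching law keeps these bounds under unknown inertia and disturbances with known bounds, provided the disturbances are locally Lipschitz in the state. On closed orientable surfaces of genus at least two, no smooth static controller with an exponential reaching law achieves $\epsilon=0$ for all references.

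*Key words:* Geometric control; Sliding modes; Mechanical systems; Almost-global tracking; Hausdorff dimension.

## 1 Introduction

Sliding mode control (SMC) (Utkin 1977) splits a feedback design in two. A reaching law brings the state to a chosen surface, and the reduced dynamics on that surface completes the task regardless of matched disturbances. For fully actuated mechanical systems on a Lie group, Espindola and Tang (2023) realized this surface as a subgroup of the tangent bundle. Given a suitable Morse function and kinematic law, and in the absence of disturbances, their main theorem gives almost-global asymptotic and local exponential tracking.

Topology generally prevents a continuous feedback from being global (Bhat and Bernstein 2000). However, "almost global" says little about the states that are lost, since a null set may have any dimension up to that of the state space. On a Lie group the error dynamics can be made autonomous, so these states lie on stable manifolds. On a general manifold no group error is available, and a moving reference can force them to form a fractal.

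This paper constructs geometric sliding mode controllers (GSMC) whose exceptional set has the least possible dimension on connected Lie groups. On closed connected manifolds other than exotic 4-spheres, they come arbitrarily close to the least dimension. The least dimension is determined by the first nonzero homotopy group.

### 1.1 Related work

Koditschek (1989) obtained almost-global regulation from Morse functions with a single minimum. Maithripala, Berg and Dayawansa (2006) extended this to tracking on Lie groups. On general manifolds, the transport maps of Bullo and Murray (1999) give local tracking. Nayak and Banavar (2019) treat compact manifolds, subject to the solvability of an equation for the control.

The closest result is that of Welde and Kumar (2024), who prove almost-global tracking on homogeneous Riemannian manifolds. They assume a navigation function and a lift of the reference to the symmetry group with bounded body velocity. One could likewise lift a reference on any manifold to its diffeomorphism group, but the controller state would then be infinite-dimensional. These works do not address the least dimension of the exceptional set. Baryshnikov (2023) bounds a different quantity, the topological complexity of the discontinuity set of a stabilizing feedback.

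Sliding subgroups were introduced on $SO(3)$ by Gómez-Cortés, Castaños and Dávila (2019). Barman, Kumar and Gupta (2026) give a fixed-time SMC on that group. Kvalheim (2026), following Koditschek, makes the graph of any vector field on a compact manifold exponentially attractive. Our smooth reaching law is the time-dependent form of that construction.

Several tools are borrowed. The covering argument is that of Douady and Oesterlé (1980), with the Lyapunov correction of Leonov and Boichenko (1992). Deducing almost-global convergence from volume expansion is the idea of Rantzer (2001), and excluding local minima by an elliptic equation goes back to Connolly, Burns and Weiss (1990). The mechanism of Section 6.2 is known in fluid stirring (Boyland, Aref and Stremler 2000).

### 1.2 Contributions

Let $n=\dim M$ and $\kappa=\min\{j\ge1:\pi_j(M)\neq0\}$, with $\kappa=\infty$ if $M$ is contractible. The contributions are as follows.

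1. On a closed connected manifold other than an exotic 4-sphere, one smooth controller with one oscillator state tracks every $C^2$ reference exponentially, outside a closed set of dimension at most $2n-\kappa+\epsilon$. A static controller achieves $2n-1+\epsilon$ on every closed connected manifold (Theorem 7).
2. On every connected Lie group, a static controller with a sliding subgroup achieves $2n-\kappa$. Here $\kappa\in\{1,3,\infty\}$, and the exceptional set is empty if $\kappa=\infty$. The Morse function and kinematic law are shown to exist (Theorem 9).
3. The bounds persist under a discontinuous fixed-time reaching law, for unknown inertia and locally Lipschitz disturbances with known bounds (Theorems 6, 7 and 9).
4. No uniformly stable closed loop with a continuous flow does better than $2n-\kappa$ (Theorem 10). On closed orientable surfaces of genus at least two, smooth static designs with exponential reaching cannot dispense with $\epsilon$ (Theorem 12).

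### 1.3 Organization

Section 2 fixes notation. Section 3 constructs the kinematic laws and the sliding submanifold, and Section 4 gives the reaching and tracking controllers. Lie groups are treated in Section 5 and lower bounds in Section 6. Section 7 concludes.

## 2 Mechanical systems on manifolds

Throughout, $M$ is either a closed (compact, boundaryless) connected Riemannian manifold or a connected Lie group with a left-invariant metric, and $n\ge1$. Its injectivity radius $\iota$ is positive. The bundle $TM$ carries the Sasaki metric, and $D/dt$ denotes the covariant derivative.

Write $d=d_r(q)$ for the distance between $q$ and $r$. For $d<\iota$, let $\Pi:T_rM\to T_qM$ be parallel transport along the shortest geodesic, and let $\log_qr=\exp_q^{-1}r$. For $0<d<\iota$ we have $\log_qr=-d\operatorname{grad}d_r$.

After known forces are cancelled, a fully actuated system reads
$$\nabla_{\dot q}\dot q=u.\tag{1}$$
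We also consider the uncertain system
$$\mathbb J(q)\nabla_{\dot q}\dot q=u+F_d(t,q,\dot q).\tag{2}$$
Here $\mathbb J$ is a smooth field of symmetric operators with $0<m_1I\le\mathbb J\le m_2I$. The disturbance $F_d$ is measurable in $t$ and locally Lipschitz in the state, uniformly on bounded time intervals. It satisfies $|F_d|\le\bar F(q,\dot q)$ with $\bar F$ locally Lipschitz. Of these data, only $m_1$, $m_2$ and $\bar F$ are known to the controller.

A *reference* is any $C^2$ curve $r:[0,\infty)\to M$, and $w=\dot r$. The tracking error is
$$\mathrm{err}=d+|\dot q-\Pi w|,$$
taken to be infinite if $d\ge\iota$. In Section 5 the group velocity error replaces the second term. For a given closed loop, reference and disturbance, the *exceptional set* is
$$E=\{(q(0),\dot q(0))\in TM:\ \mathrm{err}(t)\not\to0\}.$$

A time-dependent vector field $Y(t,q)$ defines the *sliding variable* $s=\dot q-Y$, the *sliding submanifold* $H_t=\{s=0\}$, and the reduced dynamics $\dot q=Y$. Let $E^H_t\subset M$ be the set of configurations at time $t$ from which the reduced dynamics has $\mathrm{err}\not\to0$.

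We write $\mathcal H^\alpha$ for Hausdorff measure and $\dim$ for Hausdorff dimension. The content $\mathcal H^\alpha_\infty(S)$ is the infimum of $\sum(\operatorname{diam}P_i)^\alpha$ over countable covers of $S$. It has the same null sets as $\mathcal H^\alpha$. Locally Lipschitz maps preserve these null sets, and $\mathcal H^\alpha(S)=0$ implies $\mathcal H^{\alpha+l}(S\times\mathbb R^l)=0$ (Mattila 1995).

Fix $\epsilon\in(0,1)$. Let $\Phi$ be an invertible linear map between $m$-dimensional Euclidean spaces, with singular values $\sigma_1\le\dots\le\sigma_m$. Let $B$ be an endomorphism whose symmetric part has eigenvalues $\mu_1\le\dots\le\mu_m$. For $1\le k\le m$ and $p=m-k$, define
$$\omega_k(\Phi)=\sigma_1\cdots\sigma_p\,\sigma_{p+1}^{\epsilon},\qquad\Lambda_k(B)=\mu_1+\dots+\mu_p+\epsilon\mu_{p+1}.$$
Both functions are continuous, and they have the following properties.

- **(P1)** $\omega_k(\Phi\Phi')\ge\omega_k(\Phi)\,\omega_k(\Phi')$.
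- **(P2)** If $\phi_\tau$ is the flow of a vector field $Z$, then $\omega_k(D\phi_\tau)\ge\exp\int_0^\tau\Lambda_k(\nabla Z)$ along each trajectory.
- **(P3)** If $\omega_k(\Phi)\ge1$ and $P$ is an isometry, then $\omega_k(\Phi\oplus P)=\omega_k(\Phi)$.

Indeed, $\sigma_1\cdots\sigma_j$ is the least stretching factor of $\wedge^j\Phi$. It is supermultiplicative, and along a flow it grows at rate at least $\mu_1+\dots+\mu_j$. Since $\omega_k$ is a weighted geometric mean of these products for $j=p,p+1$, (P1) and (P2) follow. In (P3) we have $\sigma_{p+1}\ge1$, so adding $P$ changes neither $|\det|$ nor the $k$ largest singular values, and these determine $\omega_k$.

## 3 Kinematic Control and the Sliding Submanifold

In this section $M$ is closed. We first design vector fields for a frozen reference point and then let the reference move.

### 3.1 Intrinsic kinematic control

**Definition 3.1 (Kinematic control law of order $k$).** A smooth field $X(q,r,\theta)\in T_qM$, with $\theta\in\mathbb R/\mathbb Z$, is a *kinematic control law of order $k$* if there are $\delta\in(0,\iota/4)$ and $b\ge0$ with the following properties.

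(i) $X=0$ for $d\le\delta$, and $\langle X,\operatorname{grad}d_r\rangle\le0$ for $\delta\le d\le3\delta$.

(ii) For any fixed $r$, let $\phi_\theta$ be the flow of $dq/d\theta=X$ from phase $0$. If $j\in\mathbb N$ and the trajectory of $q$ keeps $d\ge2\delta$ on $[0,j]$, then $\omega_k(D\phi_j(q))\ge e^{j-b}$.

The law is *static* if it does not depend on $\theta$.

Property (i) lets a ball around the reference trap trajectories. Property (ii) says that trajectories which avoid this ball separate strongly in $k$ directions. It replaces the usual requirement that one error function decrease everywhere. The next lemma produces this expansion.

**Lemma 1 (Amplified descent).** *Let $V$ and $\zeta$ be smooth on $M\times M$ with $0\le\zeta\le1$, and let $\mathcal S\subset M\times M$ be compact. Write $V_r=V(\cdot,r)$ and $Q=\operatorname{Hess}V_r$. Suppose that at each point of $\mathcal S$ where $\operatorname{grad}V_r=0$, we have $\zeta=1$ and $Q$ has at least $k$ negative eigenvalues. Put $\psi(x)=e^{1/x}$ for $x<0$ and $\psi(x)=0$ otherwise. Then there are $K,b>0$ such that, for each fixed $r$, the flow of*
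$$Z=-\big(I+K\zeta\,\psi(Q)\big)\operatorname{grad}V_r\tag{3}$$
*does not increase $V_r$, and satisfies $\omega_k(D\phi_\tau)\ge e^{\tau-b}$ along every trajectory that stays in $\mathcal S$ on $[0,\tau]$.*

**Proof.** A smooth function applied to a symmetric operator depends smoothly on the operator, so $Z$ is smooth. Since $\psi\ge0$, we have $\dot V_r\le-|\operatorname{grad}V_r|^2$.

By compactness, there is $\eta>0$ such that $Q$ has $k$ eigenvalues at most $-\eta$ at every critical point in $\mathcal S$. At such a point $\nabla Z=-(I+K\psi(Q))Q$. This operator is symmetric, all its eigenvalues are at least $-\|Q\|$, and its $k$ largest are at least $K\eta e^{-1/\eta}$. Hence
$$\Lambda_k(\nabla Z)\ge\epsilon K\eta e^{-1/\eta}-n\max\|Q\|>1$$
at all these points, once $K$ is large.

The compact set $\mathcal S\cap\{\Lambda_k(\nabla Z)\le1\}$ therefore contains no critical point. So for some $C>0$,
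$$\Lambda_k(\nabla Z)+C|\operatorname{grad}V_r|^2\ge1\quad\text{on }\mathcal S.$$
Integration gives $\int_0^\tau\Lambda_k(\nabla Z)\ge\tau-C(\max V-\min V)$, and (P2) completes the proof. ∎

### 3.2 Construction of the kinematic laws

An *exotic 4-sphere* is a closed smooth manifold that is homotopy equivalent, but not diffeomorphic, to $S^4$. Note that $\kappa\le n$ for closed $M$, by the Hurewicz theorem.

**Lemma 2 (Error function).** *Suppose that $M$ is not an exotic 4-sphere. There is a Morse function $h$ with $\min h=0$ such that $\{h\le1\}$ lies in the interior of a smoothly embedded closed ball, and all critical points in $\{h\ge1\}$ have index at least $\kappa$. If $\kappa=1$, or $n\ge6$, or $M=S^n$, then $h$ can be chosen with only one critical point of index less than $\kappa$.*

**Proof.** We start with the last assertion.

- For $\kappa=1$, surplus minima can be cancelled (Milnor 1965, Theorem 8.1).
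- For $S^n$, take a height function.
- For $\kappa\ge2$ and $n\ge6$, we use Smale (1962, Theorem 6.1). A closed simply connected manifold of dimension at least six has a Morse function with $b_i+t_i+t_{i-1}$ critical points of index $i$. Here $b_i$ is the rank of $H_i(M;\mathbb Z)$ and $t_i$ is the least number of generators of its torsion. By the Hurewicz theorem, this count is $1$ for $i=0$ and $0$ for $0<i<\kappa$.

In these cases, rescale $h$ so that $\{h\le1\}$ lies in a small ball around the minimum.

It remains to treat $\kappa\ge2$ and $n\le5$. If $\kappa>n/2$, Poincaré duality makes $M$ a homotopy sphere. It is then diffeomorphic to $S^n$: by the classification of surfaces for $n=2$, by Perelman's theorem for $n=3$ (Morgan and Tian 2007), by hypothesis for $n=4$, and by Milnor (1965, §9) for $n=5$.

Otherwise $\kappa=2$ and $n\in\{4,5\}$. Take a Morse function with one minimum, of value $0$, for which the regular level $1$ separates the indices $0,1$ from the higher indices. Then $\{h\le1\}$ is a ball $D$ with 1-handles attached.

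Since $M\setminus\operatorname{int}D$ is simply connected, the cores of these handles are homotopic, with fixed endpoints, to disjoint arcs in a collar of $\partial D$. As $n\ge4$, general position turns the homotopy into an isotopy. Extend it to $M$ and make the handles thin. This gives a diffeomorphism carrying $\{h\le1\}$ into the interior of the ball formed by $D$ and its collar. The preimage of that ball is the required ball. ∎

Interpolating between such functions as $r$ moves could create critical points of low index. We avoid this by applying them one after another.

**Lemma 3 (A law of order $\kappa$).** *If $M$ is not an exotic 4-sphere, it admits a kinematic control law of order $\kappa$.*

**Proof.** Fix $\rho\in(0,\iota/2)$ and $p\in M$. Using diffeomorphisms of $M$, shrink the ball of Lemma 2 toward a minimum point of $h$, and move that point to $p$. This gives a function $h_p$ as in Lemma 2, with $h_p(p)=0$ and $\{h_p\le1\}\subset B(p,\rho/2)$.

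Choose finitely many of these functions, $h_1,\dots,h_N$, so that the sets $O_i=\{h_i<1/4\}$ cover $M$. Let $\chi_i$ be a subordinate partition of unity. For a sufficiently small $\delta<\rho/4$,
$$r\in O_i\ \Longrightarrow\ \bar B(r,3\delta)\subset\{h_i\le\tfrac12\}\quad\text{and}\quad\{h_i\le1\}\subset B(r,\rho).\tag{4}$$

Apply Lemma 1 with $V=h_i(q)$, $\zeta=1$, $\mathcal S=\{h_i\ge1\}\times M$ and $k=\kappa$. Multiply the resulting field by a nonnegative cutoff that vanishes on $\{h_i\le1/2\}$ and equals $1$ on $\{h_i\ge3/4\}$. Call the product $X_i(q)$. It does not increase $h_i$, and the estimate of Lemma 1 still holds in $\{h_i\ge1\}$.

Next let $R(q,r)=\beta(d)\log_qr$. Here $\beta\ge0$ is smooth, vanishes outside $(\delta,2\rho)$, and equals $\ln(\rho/\delta)$ on $[3\delta/2,\rho]$. Along $R$ we have $\dot d=-\beta(d)d$, so its time-one map $\mathcal R_r$ sends $B(r,\rho)$ into $B(r,2\delta)$. Choose $b_0$ to exceed the constants $b$ of all the $X_i$, and so that $\omega_\kappa(D\mathcal R_r)\ge e^{-b_0}$ everywhere.

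Take smooth bumps $a_1,\dots,a_{2N}\ge0$ of integral one, with disjoint supports placed in this order in $(0,1)$, and extend them periodically. With $T=2Nb_0+1$, define
$$X(q,r,\theta)=\sum_{i=1}^N\Big(T\,a_{2i-1}(\theta)\,\chi_i(r)X_i(q)+a_{2i}(\theta)R(q,r)\Big).\tag{5}$$
By (4), only $R$ contributes for $d\le3\delta$. This proves (i).

For (ii), fix $r$. During one period, for $i=1,\dots,N$ in turn, the flow follows $X_i$ for time $T\chi_i(r)$ and then applies $\mathcal R_r$. Consider a trajectory that keeps $d\ge2\delta$ during the period.

If $\chi_i(r)>0$, its $X_i$-segment stays in $\{h_i>1\}$. Otherwise the segment would end in $\{h_i\le1\}\subset B(r,\rho)$, and the next map $\mathcal R_r$ would give $d<2\delta$. Hence the derivative of this segment has $\omega_\kappa\ge e^{T\chi_i(r)-b_0}$. The same bound is trivial if $\chi_i(r)=0$.

By (P1), one period contributes a factor at least $e^{T-2Nb_0}=e$. Thus $j$ periods contribute at least $e^j$. ∎

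For order one, interpolation is possible, because superharmonic functions form a convex set.

**Lemma 4 (A static law of order one).** *Every closed connected $M$ admits a static kinematic control law of order $1$.*

**Proof.** Fix $\delta<\iota/5$. Cover $M$ by finitely many open balls $B_i$ of radius $\delta/2$, with a subordinate partition of unity $\chi_i$. Choose $\beta_i\in C_c^\infty(B_i)$ with mean value $1$ over $M$, and solve $\Delta v_i=\beta_i-1$, where $\Delta=\operatorname{tr}\operatorname{Hess}$. Then
$$V^0(q,r)=\sum_i\chi_i(r)v_i(q)$$
satisfies $\Delta V_r^0=-1$ for $d\ge\delta$.

Let $\varphi(d)=\exp(-1/(25\delta^2-d^2))$ for $d<5\delta$, and $\varphi=0$ otherwise. We have $\varphi'<0$ on $(0,5\delta)$, and $\varphi''/|\varphi'|\to\infty$ as $d\uparrow5\delta$. Also, $\Delta d_r$ is uniformly bounded for $\delta\le d\le5\delta$. Hence there is $d_0\in(4\delta,5\delta)$ such that $\Delta\varphi(d_r)\ge0$ for $d\ge d_0$.

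Put $V=V^0-C\varphi(d)$, with $C$ so large that
$$\langle\operatorname{grad}V_r,\operatorname{grad}d_r\rangle>0\quad\text{for }\delta\le d\le d_0.\tag{6}$$
A critical point of $V_r$ with $d\ge\delta$ then has $d>d_0$ and $\Delta V_r\le-1$. Its Hessian therefore has a negative eigenvalue.

Apply Lemma 1 with $k=1$, $\mathcal S=\{d\ge2\delta\}$, and a cutoff $\zeta$ that vanishes for $d\le3\delta$ and equals $1$ for $d\ge4\delta$. Multiply (3) by a nonnegative cutoff that vanishes for $d\le\delta$ and equals $1$ for $d\ge3\delta/2$. The product satisfies (i) by (6), and (ii) by Lemma 1. ∎

### 3.3 Sliding submanifold on $TM$

Let $X$ be a kinematic control law of order $k$, and let $\lambda>0$. Choose a smooth cutoff $\chi(d)$ that equals $1$ for $d\le3\delta$ and vanishes for $d\ge4\delta$. For a gain $\Gamma\ge1$, set
$$Y=\gamma X(q,r,\theta)+Y_0,\qquad Y_0=\chi(d)\big(\Pi w+\lambda\log_qr\big),\qquad\dot\theta=\gamma=\Gamma\sqrt{1+|w|^2}.\tag{7}$$
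The phase $\theta$ is driven by the reference alone, so $Y$ is a time-dependent vector field. In proofs we lift $\theta$ to $\mathbb R$.

Define $U=d+|s|/\lambda$. A motion is *captured* at time $t$ if $U(t)<3\delta$.

**Lemma 5 (Properties of the sliding submanifold).** *There is $\Gamma_0$ such that the following hold for all $\Gamma\ge\Gamma_0$, all references and all initial phases.*

(a) *Suppose $\frac d{dt}|s|\le-2\lambda|s|$ almost everywhere. If the motion is captured at $t_0$, then $U(t)\le e^{-\lambda(t-t_0)}U(t_0)$ for $t\ge t_0$. For $d\le\delta$, we have $\mathrm{err}\le(1+\lambda)U$ and $U\le(2+1/\lambda)\,\mathrm{err}$. In particular, $\mathrm{err}\to0$ if and only if the motion is captured at some time.*

(b) *$\mathcal H^{n-k+\epsilon}(E_t^H)=0$ for every $t\ge0$.*

(c) *For the system $\dot q=Y+s$, $Ds/dt=-2\lambda s$, the initial states that are never captured form an $\mathcal H^{2n-k+\epsilon}$-null set.*

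**Proof.** (a) For $0<d\le3\delta$, the first variation formula and Definition 3.1(i) give
$$\dot d=\langle\operatorname{grad}d_r,\dot q-\Pi w\rangle=\langle\operatorname{grad}d_r,\gamma X+\lambda\log_qr+s\rangle\le-\lambda d+|s|.$$
At $d=0$, the upper right derivative of $d$ is at most $|s|$. Thus $\dot U\le-\lambda U$ almost everywhere while $U<3\delta$, which proves the decay. For $d\le\delta$ we have $\dot q-\Pi w=s+\lambda\log_qr$, which gives both comparisons.

(b) and (c). Use the phase as time. The system in (c) becomes
$$\frac{dq}{d\theta}=X(q,r,\theta)+\frac{Y_0+s}{\gamma},\qquad\frac{Ds}{d\theta}=-\frac{2\lambda}{\gamma}s,\qquad\Big|\frac{dr}{d\theta}\Big|\le\frac1\Gamma.\tag{8}$$
The field $Y_0$ and each of its $q$-derivatives are $O(1+|w|)$. Hence, on compact subsets of $TM$, the terms divided by $\gamma$ are $O(1/\Gamma)$ in the $C^2$ norm in $(q,s)$, uniformly over references. The zero section is invariant and carries the reduced dynamics.

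Let $A_m$ be the constants of Lemma 13 in Appendix A, and fix $\tau\in\mathbb N$ with $e^{\tau-b}>A_{2n}$. For an integer $l\ge\theta(0)$, let $f_l$ be the flow map of (8) from phase $l$ to phase $l+\tau$. These diffeomorphisms and their inverses have uniformly bounded first and second derivatives on compact sets.

*Claim.* There are $\Gamma_0$ and $s_0\in(0,\lambda\delta]$ with the following property. Suppose $\Gamma\ge\Gamma_0$, the state $x=(q,s)$ at phase $l$ has $|s|\le s_0$, and its trajectory keeps $d\ge2\delta$ on $[l,l+\tau]$. Then $\omega_k(Df_l(x))\ge A_{2n}$. If $s=0$, the same bound holds for the restriction of $f_l$ to the zero section.

Suppose not. Take counterexamples with $\Gamma\to\infty$ and $s\to0$. Passing to a subsequence, their pairs $(q,r)$ at phase $l$ converge to some $(q_*,r_*)$. After shifting the phase by $l$, the fields (8) converge in $C^1$ on compact sets, uniformly on $[0,\tau]$, to
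$$dq/d\theta=X(q,r_*,\theta),\qquad Ds/d\theta=0.$$
The trajectories and the derivatives of the flow maps therefore converge. The limit trajectory keeps $d\ge2\delta$, so Definition 3.1(ii) gives $\omega_k(D\phi_\tau(q_*))>A_{2n}$.

The limit flow map is $(q,s)\mapsto(\phi_\tau(q),P_qs)$, where $P_q$ is parallel transport. Its derivative at $(q_*,0)$ is $D\phi_\tau(q_*)\oplus P_{q_*}$, which has the same value of $\omega_k$ by (P3). Continuity of $\omega_k$ gives a contradiction and proves the claim.

Now let $S$ be the set of states at phase $l$ that have $|s|\le s_0$ and are never captured. Their trajectories keep $|s|\le s_0$, and hence $d\ge3\delta-s_0/\lambda\ge2\delta$. Apply Lemma 13 to $f_l,f_{l+\tau},\dots$ on the compact set $\{|s|\le s_0\}$. It gives $\mathcal H_\infty^{2n-k+\epsilon}(S)\le Ce^{-j}$ for every $j$, so $S$ is null.

Every trajectory has $|s|\le s_0$ at some integer phase. The set in (c) is therefore contained in a countable union of diffeomorphic images of such sets $S$. This proves (c). The same argument on the zero section, with $A_n\le A_{2n}$, proves (b). ∎

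## 4 Geometric Sliding Mode Control (GSMC)

### 4.1 Reaching Law

In this subsection $M$ may be closed or a Lie group. Assume that $Y$ and $\partial_tY$ are continuous together with all their $q$-derivatives. Assume also that $\dot q=Y+s$ has no finite escape time when $|s|$ is bounded. Both assumptions hold for (7).

Put $a=\partial_tY+\nabla_{\dot q}Y$. For system (1), use
$$u=a-2\lambda s.\tag{9}$$
For system (2), choose $T_r>0$ and use the unit-vector law
$$u\in-\varrho\operatorname{Sgn}(s),\qquad\varrho=m_2\Big(\frac{\bar F}{m_1}+|a|+2\lambda|s|+\frac{\pi}{2T_r}\big(1+|s|^2\big)\Big).\tag{10}$$
Here $\operatorname{Sgn}(s)=\{s/|s|\}$ for $s\ne0$, and $\operatorname{Sgn}(0)$ is the closed unit ball.

The flow of (10) collapses $TM$ onto $H_t$. It could therefore conceivably send a large set into $E^H_t$. The last assertion below excludes this.

**Theorem 6 (Reaching Controller).** *Under (9), system (1) satisfies $Ds/dt=-2\lambda s$. Under (10), system (2) has unique forward solutions on $[0,\infty)$, depending continuously on the initial state. They satisfy $\frac d{dt}|s|\le-2\lambda|s|$ almost everywhere, and $s=0$ for $t\ge T_r$. Moreover, under (10), if $\mathcal H^\alpha(E_t^H)=0$ for all $t$, then $\mathcal H^{\alpha+n}(E)=0$.*

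**Proof.** The first assertion follows from $Ds/dt=\nabla_{\dot q}\dot q-a$.

Under (10), the right-hand side is locally bounded, measurable in $t$ and upper semicontinuous in the state, with compact convex values. Local solutions therefore exist (Filippov 1988, §7). For $s\ne0$,
$$\frac d{dt}|s|\le-\frac{\varrho}{m_2}+\frac{\bar F}{m_1}+|a|=-2\lambda|s|-\frac{\pi}{2T_r}\big(1+|s|^2\big).\tag{11}$$
Thus $s$ is bounded and solutions are global. Also, $\arctan|s|$ decreases at rate at least $\pi/(2T_r)$, so $s$ vanishes by time $T_r$ and remains zero.

Work on a bounded time interval, in a compact coordinate neighborhood $\mathcal N$, with an orthonormal frame. With $x=(q,s)$, the equations take the form
$$\dot q=F_1(t,x),\qquad\mathbb J(q)\dot s=-\varrho\,\xi+F_2(t,x),\qquad\xi\in\operatorname{Sgn}(s),$$
where $F_1$, $F_2$ and $\varrho$ are bounded and $L$-Lipschitz in $x$. For two solutions, write $\tilde x=x_1-x_2$. Monotonicity of $\operatorname{Sgn}$ gives
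$$\langle\tilde s,\varrho_1\xi_1-\varrho_2\xi_2\rangle\ge(\varrho_1-\varrho_2)\langle\tilde s,\xi_2\rangle\ge-L|\tilde x|^2.$$
Since $\dot q_1$ and $\dot s_2$ are bounded and $\mathbb J$ is smooth, it follows that
$$\frac d{dt}\Big(|\tilde q|^2+\langle\tilde s,\mathbb J(q_1)\tilde s\rangle\Big)\le C|\tilde x|^2.$$
By Gronwall's inequality, $|\tilde x(t)|\le L'|\tilde x(t_1)|$ for $t\ge t_1$ while both solutions remain in $\mathcal N$. This proves forward uniqueness and continuous dependence.

For the last assertion, the exceptional states with $s(0)=0$ form a copy of $E_0^H$, which is null. Consider a solution with $s(0)\neq0$, and let $t_*>0$ be its reaching time. Choose $\mathcal N$ around $x(t_*)$. Then choose $0\le t_1<t_*<t_2$ so that the solution is interior to $\mathcal N$ on $[t_1,t_2]$ and $LL'(t_2-t_1)\le1/2$.

By continuous dependence and (11), solutions that start near $x(t_1)$ stay in $\mathcal N$ and have $s(t_2)=0$. For these solutions define
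$$\Psi\big(q(t_1),s(t_1)\big)=\big(q(t_2),s(t_1)\big).$$
We have $|\tilde q(t_2)-\tilde q(t_1)|\le\frac12|\tilde x(t_1)|$, so $\Psi$ has a Lipschitz inverse on its image. It maps exceptional states into $E^H_{t_2}\times\mathbb R^n$, which is $\mathcal H^{\alpha+n}$-null.

On $[0,t_1]$ the chosen solution has $s\neq0$. Near it the equation is Lipschitz in the state, so the flow is locally bi-Lipschitz. Hence $E$ is null near $x(0)$. Countably many such neighborhoods cover $\{s(0)\neq0\}$. ∎

### 4.2 Tracking Control

Combining the two stages gives the main result.

**Theorem 7 (Tracking Controller).** *Let $M$ be closed and connected, $\epsilon\in(0,1)$ and $\lambda>0$. Take either the law of Lemma 3 with $k=\kappa$, assuming that $M$ is not an exotic 4-sphere, or the static law of Lemma 4 with $k=1$. Define $Y$ by (7) with $\Gamma\ge\Gamma_0$. Consider system (1) under (9), or system (2) under (10). For every $C^2$ reference, every initial phase and all $\mathbb J$, $F_d$ as in Section 2:*

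(i) *the reference is uniformly locally exponentially stable, with constants independent of these data;*

(ii) *every solution starting outside $E$ satisfies $\mathrm{err}(t)=O(e^{-\lambda t})$;*

(iii) *$E$ is closed and $\mathcal H^{2n-k+\epsilon}(E)=0$.*

*In particular, $\dim E\le2n-k+\epsilon$, and the region of attraction is open, dense and of full measure.*

**Proof.** By Theorem 6, both closed loops satisfy the hypothesis of Lemma 5(a). This gives (i) and (ii), and identifies $E$ with the set of states that are never captured. Capture at a given time is an open condition on the initial state, so $E$ is closed.

Under (9), the measure bound is Lemma 5(c), since $(q,\dot q)\mapsto(q,s)$ is a diffeomorphism. Under (10), it follows from Lemma 5(b) and Theorem 6. ∎

**Remark 8 (The tracking controller).** The law (9) is one smooth function of $(q,\dot q,r,\dot r,D\dot r/dt,\theta)$. It needs no preview of the reference and no bound on its speed. With Lemma 4 it does not involve $\theta$. If a speed bound $\bar w$ is known, the same proof allows the constant $\gamma=\Gamma\sqrt{1+\bar w^2}$, and the oscillator becomes a periodic dependence on time. The gains come from compactness arguments and may be large.

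## 5 Tracking on Lie Groups

### 5.1 GSMC with a sliding subgroup

Let $M=G$ be a connected Lie group, not necessarily compact, with identity $\mathbf 1$. As in Espindola and Tang (2023), let $\nu$ and $\nu_r$ be the body velocities of $g$ and of the reference $g_r$, and put
$$g_e=g_r^{-1}g,\qquad\eta_r=\operatorname{Ad}_{g_e^{-1}}\nu_r,\qquad\nu_e=\nu-\eta_r.$$
Here $\mathrm{err}=d+|\nu_e|$. With inertia tensor $\mathbb I$, system (1) reads $\dot\nu=\mathbb I^\sharp\operatorname{ad}^*_\nu\mathbb I^\flat\nu+f_u$.

Given a function $V$ on $G$, put $\nu_u(g)=g^{-1}\cdot\operatorname{grad}V(g)$ and $Y=g\cdot(\eta_r-\lambda\nu_u(g_e))$. In body coordinates the sliding variable is $s=\nu_e+\lambda\nu_u(g_e)$. The smooth controller is
$$f_u=-\mathbb I^\sharp\operatorname{ad}^*_\nu\mathbb I^\flat\nu+\dot\eta_r-\lambda\tfrac d{dt}\nu_u(g_e)-2\lambda s.\tag{12}$$

The map $(g_e,\nu_e)\mapsto(g_e,s)$ turns the operation that Espindola and Tang define on $TG$ into the direct product $G\times(\mathfrak g,+)$. Thus $\{s=0\}$ is a Lie subgroup, even without their condition $\nu_u(g^{-1})=-\nu_u(g)$. This leaves us free to use Lemma 2 in the stable-manifold argument of Koditschek (1989).

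**Theorem 9 (Tracking on Lie groups).** *For a connected Lie group, $\kappa=1$ if $G$ is not simply connected, $\kappa=\infty$ if $G$ is contractible, and $\kappa=3$ otherwise. There is a smooth $V$ such that the following hold for every $C^2$ reference, both for (1) under (12) and for (2) under (10).*

(i) *The reference is uniformly locally exponentially stable, and the error decays exponentially from every state outside $E$.*

(ii) *The set $E$ is closed. It is empty if $\kappa=\infty$, and $\dim E\le2n-\kappa$ otherwise.*

**Proof.** The group is diffeomorphic to $G_c\times\mathbb R^l$, where $G_c$ is a maximal compact subgroup (Iwasawa 1949). If $G_c$ is nontrivial and simply connected, then $\pi_2(G_c)=0$ and $\pi_3(G_c)\ne0$ (Bott 1956). This gives the values of $\kappa$. Such a group is either $SU(2)=S^3$ or has dimension at least six.

Hence the last assertion of Lemma 2 applies to every nontrivial $G_c$. Let $h$ be the resulting function, with $h=0$ if $G_c$ is trivial. Put $V=h+|z|^2$ for $z\in\mathbb R^l$, and translate its minimum to $\mathbf 1$. Then $V$ is a proper Morse function with finitely many critical points. All of them except $\mathbf 1$ have index at least $\kappa$.

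The configuration error satisfies
$$\dot g_e=-\lambda\operatorname{grad}V+g_e\cdot s.$$
So $\dot V\le|s|^2/(4\lambda)$, there is no finite escape for bounded $s$, and Theorem 6 applies. Both controllers give $\frac d{dt}|s|\le-2\lambda|s|$. Therefore $W=V+|s|^2/(4\lambda^2)$ satisfies
$$\dot W\le-\frac\lambda2|\operatorname{grad}V|^2-\frac1{2\lambda}|s|^2.$$
Near $(\mathbf 1,0)$, the function $W$ is comparable to $\mathrm{err}^2$, and $\dot W\le-cW$ for some $c>0$. This proves (i) and shows that $E$ is closed.

Under (12) we have $\dot s=-2\lambda s$, so the error system is autonomous. By LaSalle's principle, every solution tends to a point $(g_*,0)$ with $g_*$ critical. The linearization there is block triangular, with diagonal blocks $-\lambda\operatorname{Hess}V$ and $-2\lambda I$. Its stable manifold has dimension $2n-\operatorname{index}(g_*)$. This proves (ii) under (12).

The same reasoning for the reduced gradient flow shows that $\dim E_t^H\le n-\kappa$, with $E_t^H$ empty if $\kappa=\infty$. Theorem 6 then proves (ii) under (10). ∎

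### 5.2 Attitude tracking of a rigid body

On $SO(3)$ we have $\kappa=1$. One may take $V(R)=\operatorname{tr}(P(I-R))$, where $P$ is positive definite with distinct eigenvalues (Koditschek 1989). On the unit quaternions we have $\kappa=3$, and one may take $V=1-q_0$.

By Theorem 9 and Theorem 10 below, the exceptional sets have dimensions exactly $5$ and $3$, respectively, with or without disturbances. The quaternion controller distinguishes antipodal points, so it does not define a feedback on $SO(3)$. On $SE(3)$ the optimal dimension is $11$.

## 6 Optimality

### 6.1 The topological lower bound

The next theorem refines the contractibility obstruction by a standard transversality argument. It applies to any time-varying feedback, even one that knows the whole reference and disturbance in advance.

**Theorem 10 (Least dimension).** *Let $M$ be as in Section 2 with $\kappa<\infty$, and fix a reference. Suppose that closed-loop solutions exist on $[0,\infty)$, are unique, and are jointly continuous in time and initial state. Suppose also that, for some $\eta>0$ and all $t_0$, the condition $\mathrm{err}(t_0)<\eta$ implies $d<\iota$ for all $t\ge t_0$, as holds under uniform stability. Then $\mathcal H^{2n-\kappa}(E)>0$.*

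**Proof.** Take a smooth map $\sigma:S^\kappa\to TM$ whose projection to $M$ is not null-homotopic. Embed $TM$ in some $\mathbb R^N$, translate $\sigma$ by small vectors, and project back along a tubular neighborhood. This gives a submersion $F:S^\kappa\times B\to TM$, where $B\subset\mathbb R^N$ is an open ball and $F(\cdot,0)=\sigma$.

Suppose $\mathcal H^{2n-\kappa}(E)=0$. Locally, $F^{-1}(E)$ is diffeomorphic to a subset of $E\times\mathbb R^{\kappa+N-2n}$, so it is $\mathcal H^N$-null. Its projection therefore misses some $z\in B$. Thus $\sigma'=F(\cdot,z)$ is homotopic to $\sigma$ and avoids $E$.

Each solution starting on $\sigma'(S^\kappa)$ has $\mathrm{err}<\eta$ at some time, and nearby solutions do so at the same time. By compactness and the stability hypothesis, all these configurations lie in $B(r(T),\iota)$ at one common time $T$. This ball is contractible. The flow then shows that the projection of $\sigma'$ is null-homotopic, a contradiction. ∎

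**Remark 11 (The region of attraction).** The tracking theorem of Espindola and Tang (2023) states convergence on $(G\setminus\mathcal O_u)\times\mathfrak g$, where $\mathcal O_u$ is described as finite. For a smooth kinematic law, a literal reading would give $\dim E\le n$. Theorem 10 excludes this whenever $\kappa<n$, for instance on $SO(3)$. We have therefore read that theorem as an almost-global statement in the usual sense.

### 6.2 The loss of $\epsilon$ on surfaces

Let $M$ be a closed orientable surface of genus at least two, so that $2n-\kappa=3$. A loop *fills* $M$ if every loop freely homotopic to it meets every essential simple closed curve. Such loops exist on every surface of this kind. We use two known results.

- **(F1)** If an isotopy of $M$ starting at the identity carries a point around a filling loop, its final map is isotopic, relative to that point, to a pseudo-Anosov map (Kra 1981). It therefore has positive topological entropy (Handel 1985; Boyland 1994).
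- **(F2)** A $C^2$ diffeomorphism of a closed surface with positive topological entropy has a transverse homoclinic point (Katok 1980). Hence some iterate has a hyperbolic set of saddle type on which it is conjugate to the full two-sided shift on two symbols (Katok and Hasselblatt 1995).

**Theorem 12 (Non-attainment).** *Let $r$ be a smooth periodic reference whose loop fills $M$. Let $u(t,q,\dot q)$ and $Y(t,q)$ be smooth and have the period of $r$, with $Y(t,r(t))=\dot r(t)$. Suppose that, for some $C,c>0$, every solution of (1) satisfies $|s(t)|\le Ce^{-ct}|s(0)|$. Then $\dim E>3$.*

**Proof.** In the coordinates $(q,s)$, the period map $P$ preserves the zero section. Its restriction there is the period map of $\dot q=Y$, whose flow carries $r(0)$ around the loop $r$. By (F1) and (F2), some iterate $F$ of $P$ has a horseshoe $\mathcal A$ in the zero section.

The estimate on $s$ shows that the derivative contracts the normal bundle exponentially. Thus $\mathcal A$ is hyperbolic in $TM$, with one unstable and three stable directions.

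Choose a small $\eta>0$ such that points of $\mathcal A$ with different zeroth symbols are at least $3\eta$ apart. By the stable manifold theorem, each $x\in\mathcal A$ lies on a $C^1$ three-dimensional disc $W(x)$ that varies continuously with $x$ in the $C^1$ topology. Forward orbits from $W(x)$ stay within $\eta$ of the orbit of $x$ and are asymptotic to it. Let $L\ge2$ be a Lipschitz constant of $F$ on the closed $\eta$-neighborhood of $\mathcal A$.

Fix $x_*\in\mathcal A$. Choose coordinates $D^3\times(-1,1)$ around it in which $W(x)$ contains a graph over $D^3$ for all $x\in\mathcal A$ near $x_*$. For $\mathbf a\in\{0,1\}^{\mathbb N}$, let $x(\mathbf a)$ have the symbols of $x_*$ up to a large position $j_0$, followed by $\mathbf a$. For $y\in D^3$, let $z_y(\mathbf a)$ be the point over $y$ on the graph in $W(x(\mathbf a))$.

Suppose $\mathbf a$ and $\mathbf a'$ first differ at position $j$. After $j_0+j$ iterates, the orbits of $z_y(\mathbf a)$ and $z_y(\mathbf a')$ are at least $\eta$ apart. Hence
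$$\operatorname{dist}\big(z_y(\mathbf a),z_y(\mathbf a')\big)\ge\eta L^{-j_0-j}.$$
The map $z_y(\mathbf a)\mapsto\sum_{j\ge1}a_j2^{-j}$ is therefore well defined and onto $[0,1]$. It is Hölder with exponent $\beta=\ln2/\ln L$, uniformly in $y$.

If $z_y(\mathbf a)\notin E$, its $F$-orbit converges, which forces $\mathbf a$ to be eventually constant. There are only countably many such sequences. Consequently,
$$\mathcal H^\beta\big(E\cap(\{y\}\times(-1,1))\big)\ge c_0>0\quad\text{for all }y\in D^3.$$
The slicing inequality (Mattila 1995, Theorem 7.7) bounds the upper integral of the left side over $y$ by a constant times $\mathcal H^{3+\beta}(E)$. Hence $\dim E\ge3+\beta$. ∎

A static controller is periodic along any periodic reference. By Theorems 7 and 12, the infimum of the worst-case value of $\dim E$ over smooth static designs with exponential reaching is therefore $3$ on these surfaces, and it is not attained. The oscillator in (7) does not avoid this, since the reference can be slowed until the phase advances by an integer in each period.

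## 7 Conclusions

For fully actuated mechanical systems, the least dimension of the exceptional set of a uniformly stable tracking loop with a continuous flow is governed by the first nonzero homotopy group. The bound $2n-\kappa$ is attained by static feedback on connected Lie groups. It is approached arbitrarily closely, with one oscillator state, on closed connected manifolds other than exotic 4-spheres. A discontinuous reaching law preserves these bounds under the uncertainty described in Section 2.

Two questions are not settled here. One is whether the oscillator can be removed on a general simply connected closed manifold. The other concerns exotic 4-spheres, if any exist, for which only the upper bound $2n-1+\epsilon$ has been proved.

## Appendix A. A covering lemma

The following is the argument of Douady and Oesterlé (1980), written for the inverses of a sequence of maps.

**Lemma 13.** *Let $\mathcal K$ be a compact subset of an $m$-dimensional Riemannian manifold. Let $1\le k\le m$, $\alpha=m-k+\epsilon$ and $A_m=e(9\sqrt m)^m$. Let $f_1,f_2,\dots$ be diffeomorphisms such that they and their inverses have uniformly bounded first and second derivatives on a neighborhood of $\mathcal K$. Suppose that $S_0,\dots,S_j\subset\mathcal K$ satisfy $S_i=f_i(S_{i-1})$, and that $\omega_k(Df_i)\ge A_m$ on $S_{i-1}$. Then $\mathcal H^\alpha_\infty(S_0)\le Ce^{-j}$, with $C$ independent of $j$.*

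**Proof.** Put $p=m-k$. Let $P\subset S_i$ be nonempty, with diameter at most $\rho\le\rho_0$, where $\rho_0$ is a small constant. Choose $y\in P$, and put $x=f_i^{-1}(y)$ and $\Phi=Df_i(x)$.

By Taylor's theorem, $\exp_x^{-1}f_i^{-1}(P)$ lies within $L\rho^2$ of an ellipsoid with semi-axes $\rho/\sigma_1,\dots,\rho/\sigma_m$, where the $\sigma_l$ are the singular values of $\Phi$. The constant $L$ is uniform and may be taken to bound $\|\Phi\|$ and $\|\Phi^{-1}\|$ as well.

Put $\rho'=\rho/\sigma_{p+1}$. Since $\sigma_{p+1}^\alpha\ge\omega_k(\Phi)\ge1$, we have $\rho'\le\rho$. If $\rho_0\le L^{-2}$, then $L\rho^2\le\rho'$. The set therefore lies in a box with half-sides
$$2\rho/\sigma_1,\ \dots,\ 2\rho/\sigma_p,\ 2\rho',\ \dots,\ 2\rho'.$$
This box is covered by at most
$$N'=(9\sqrt m)^m\prod_{l\le p}\frac{\sigma_{p+1}}{\sigma_l}$$
cubes of diameter $\rho'/2$. For small $\rho_0$, the map $\exp_x$ is 2-Lipschitz on the box. Hence $f_i^{-1}(P)$ is covered by at most $N'$ subsets of $S_{i-1}$, each of diameter at most $\rho'$. Moreover,
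$$N'(\rho')^\alpha=\frac{(9\sqrt m)^m\rho^\alpha}{\omega_k(\Phi)}\le e^{-1}\rho^\alpha.$$

Cover $\mathcal K$ by $N_0$ sets of diameter at most $\rho_0$, and intersect them with $S_j$. Applying the preceding step $j$ times gives $\mathcal H_\infty^\alpha(S_0)\le N_0\rho_0^\alpha e^{-j}$. ∎
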